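# A Short Proof of a Corrected Online Guarantee for Nesterov Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the online guarantee of Cevher and Jafarpour [1, Theorem 2] for Nesterov iterative hard thresholding (NIHT). That theorem cannot be proved as printed, because each of its three inequalities has an explicit counterexample. Its two upper bounds become true once one factor is deleted from the definition of the error term, and we prove them by a short telescoping argument. The objective bound keeps its leading constant, and the signal bound no longer needs nearly orthogonal rows. We also show that the order of the corrected error weights cannot be reduced in the setting of [1].

## 1 Introduction

The problem of interest is to estimate a structured sparse vector $x^*\in\mathbb R^N$ from measurements $u=\Phi x^*+n$, where $\Phi\in\mathbb R^{M\times N}$ and $n$ is noise, by reducing the data error

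$$f(x)=\|u-\Phi x\|^2 .$$

NIHT does this by inserting a sparse projection into Nesterov's gradient method [2]. An *online* guarantee bounds its accuracy in terms of the projection errors observed during the run. The guarantee stated in [1] is false, so the theorem proved here is a correction with a larger error term. We know of no earlier correction or alternative proof.

## 2 Preliminaries

As in [1], $D$ is an orthonormal basis or a tight frame, with $E=D^T$ and $ED=I$. The map $\mathcal M_K$ projects onto coefficient vectors with at most $K$ nonzero entries, in a pattern allowed by the signal model. The image of these vectors under $E$ is $\Sigma_K$. We use only the lower half of the stable embedding assumption, with $\mu=\mu_{2K}>0$:

$$\frac{\mu}{2}\|x-x'\|^2\le\|\Phi(x-x')\|^2\qquad(x,x'\in\Sigma_K).\tag{1}$$

The number $L>0$ is a Lipschitz constant of $\nabla f$, that is, $L\ge2\|\Phi\|^2$. Nesterov's parameters are

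$$\alpha_j=\frac{j+1}{2},\qquad A_j=\frac{(j+1)(j+2)}{4},\qquad\tau_j=\frac{2}{j+3}.$$

They satisfy

$$A_j=A_{j-1}+\alpha_j,\qquad\tau_{j-1}=\alpha_j/A_j,\qquad A_{j-1}+\alpha_j/2=\alpha_j^2.\tag{2}$$

## 3 The NIHT algorithm and its online guarantee

In [1], Cevher and Jafarpour start from $x_1=z_0=0$ and iterate

$$\begin{aligned}
y_i&=x_i-\tfrac1L\nabla f(x_i),& z_i&=z_{i-1}-\tfrac{\alpha_i}{L}\nabla f(x_i),\\
v_{i+1}&=\tau_iz_i+(1-\tau_i)y_i,& x_{i+1}&=E\,\mathcal M_K(Dv_{i+1}).
\end{aligned}\tag{3}$$

The projection errors are $\varepsilon_j=\|x_j-v_j\|$, with $\varepsilon_1=0$. Their Theorem 2 asserts the following.

**Claim 1 ([1]; false).** *The iterates satisfy*

$$f(y_i)-f(x^*)\le\frac{2L\|x^*\|^2}{(i+1)^2}+\delta_i^2,\qquad \delta_i^2=\frac{L}{2A_i}\sum_{j=1}^i\frac{\varepsilon_j^2}{A_j\tau_{j-1}^2}.\tag{4}$$

*If $\Phi\Phi^T\approx\rho I$ and $c=1-2\rho/L$, then also*

$$\frac{\sqrt2(1-c)}{\sqrt{\mu c}}(2\|n\|+\delta_i)\lesssim\|x^*-x_i\|\lesssim T_i+\frac{\sqrt2(3-c)}{\sqrt{\mu c}}(2\|n\|+\delta_i).\tag{5}$$

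In the text available to us, $T_i=2\sqrt L\|x^*\|/(\mu c\sqrt{i+1})$, whereas displays (13)–(15) of [1] lead to $T_i=\sqrt{8L/\mu}\,\|x^*\|/(c(i+1))$. The claim fails under either reading.

The argument in [1] has two gaps. Its display (8) uses $\|p+q\|^2\ge\|p\|^2-\|q\|^2$, which fails for $p=2$, $q=-1$. That display also loses $L\varepsilon_{i+1}^2/(2\tau_i^2)$, while its display (7) supplies only a $1/A_{i+1}$ fraction of this amount. The second gap suggests deleting $A_j$ from the sum in (4), and this change suffices for both upper bounds.

**Theorem 2.** *For any dimensions $M,N$, any $x^*\in\mathbb R^N$ and any $i\ge1$,*

$$f(y_i)-f(x^*)\le\frac{2L\|x^*\|^2}{(i+1)^2}+\Delta_i^2,\qquad \Delta_i^2=\frac{L}{2A_i}\sum_{j=1}^i\frac{\varepsilon_j^2}{\tau_{j-1}^2}.\tag{6}$$

*Suppose further that $x^*\in\Sigma_K$, that (1) holds, and that $\|\Phi\|^2\le\rho$ with $c=1-2\rho/L>0$. Then, with $n=u-\Phi x^*$,*

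$$\|x^*-x_i\|\le\sqrt{\frac{4L}{\mu c}}\,\frac{\|x^*\|}{i+1}+\sqrt{\frac{2}{\mu c}}\,\bigl(2\|n\|+\Delta_i\bigr).\tag{7}$$

Compared with (5), the bound (7) drops the factor $3-c$ and replaces $\Phi\Phi^T\approx\rho I$ by a norm bound. Its first term never exceeds the second reading of $T_i$. It does not exceed the first reading when $\mu c\le i+1$, as is always the case for plain sparsity with unit-norm columns.

The proof, given in the appendix, tracks $F=f-\|\nabla f\|^2/(2L)$ at the sparse iterates. This choice leaves a spare squared gradient in each step, which absorbs the projection error. Moreover, $F(x_i)$ dominates both $f(y_i)$ and $cf(x_i)$, so one inequality gives both conclusions. No estimate sequence or auxiliary minimization is needed.

The function $F$ and inequality (10) below are standard. They appear in potential-function analyses [3, 4] of the optimized gradient method of Kim and Fessler [5]. The closest argument we know is that of Liu and Davanloo Tajbakhsh [6], who use $F$ and spare squared gradients to absorb errors in the gradient oracle. Error weights of order $A_j/A_i$, as in (6), occur in the inexact-oracle bounds of Devolder, Glineur and Nesterov [7]. We borrow these ideas but assume no result from these papers.

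## 4 Counterexamples and Sharpness

All examples use $L=2$, so that

$$-\tfrac1L\nabla f(x)=\Phi^T(u-\Phi x),\qquad u-\Phi y_j=(I-\Phi\Phi^T)(u-\Phi x_j).\tag{8}$$

We write $e_k$ for the coordinate vectors, and ties in thresholding may be broken arbitrarily. The examples share two ingredients.

First, for $m\ge5$, let $\Psi\in\mathbb R^{(m-1)\times m}$ have orthonormal rows orthogonal to the all-ones vector. Then $\Psi^T\Psi=I-\mathbf 1\mathbf 1^T/m$, so every $k$-sparse $w$ satisfies $(1-k/m)\|w\|^2\le\|\Psi w\|^2\le\|w\|^2$.

Second, let $s_j$ be the iterates $x_j$ for the scalar objective $a^2(1-s)^2$, where $N=K=1$ and the projection does nothing. If $a=1$, then $s_j=1$ for $j\ge2$. If $a^2=1/2$, then $s_2=1/2$ and $s_3=4/5$, and (7) with $\mu=1$, $c=1/2$ gives $|1-s_j|\le4/(j+1)$. In both cases,

$$1/5\le s_j\le9/5\qquad(j\ge2).$$

**Failure of the upper bounds.** In this example a little noise accumulates in $z_j$ until it displaces the true coefficient. Take $D=I$, $K=1$, $a\in\{1,1/\sqrt2\}$, $0<b<1$ and $0<\nu<1/5$. Set

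$$\Phi=\begin{pmatrix}a&0\\0&b\Psi\end{pmatrix},\quad x^*=e_1,\quad n=\Bigl(0,\frac\nu b\Psi q\Bigr),\quad q=\Bigl(1,\frac{-1}{m-1},\dots,\frac{-1}{m-1}\Bigr)\in\mathbb R^m .$$

At $x=(s,0)$ we have $\Phi^T(u-\Phi x)=(a^2(1-s),\nu q)$. Let $i\ge2$ be the first index at which thresholding discards the first coordinate. By (3), for $2\le j\le i$,

$$v_j=(s_j,\nu\beta_jq),\qquad \beta_j=\tau_{j-1}\sum_{l=1}^{j-1}\alpha_l+1-\tau_{j-1}=\frac{j-1}{2}+\frac{j}{j+2}.$$

The sequence $\beta_j$ starts at $\beta_2=1$ and increases to infinity in steps of at most $1$. Hence $3\le i<\infty$, and

$$1/5\le s_i\le\nu\beta_i\le s_{i-1}+\nu\le2,\qquad x_i=\nu\beta_ie_2,\qquad i\ge\beta_i\ge\frac1{5\nu}.$$

Since $\|q\|^2\le5/4$, we have $\varepsilon_j\le\|v_j\|\le3$ for $2\le j\le i$. Therefore

$$\delta_i^2=\frac1{A_i}\sum_{j=2}^i\frac{j+2}{j+1}\varepsilon_j^2\le\frac{16}{3i}\max_{j\le i}\varepsilon_j^2\le\frac{48}{i}.$$

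Now fix $\Phi$ and let $\nu\to0$. The right-hand sides of (4) and (5) tend to zero, and so does $f(x^*)=\|n\|^2$. However, $\|x^*-x_i\|\ge1$, and the second block of the residual in (8) gives

$$f(y_i)\ge(1-b^2)^2\Bigl(1-\frac1m\Bigr)\Bigl(b\nu\beta_i-\frac{\nu m}{b(m-1)}\Bigr)^2,$$

which stays bounded away from zero. Both upper bounds thus fail by an unbounded factor:

- With $a=1$, (4) fails for the exact constant $L=2\|\Phi\|^2$.
- With $a=b=1/\sqrt2$, both fail although $\Phi\Phi^T=\frac12I$ and $c=\frac12$.

The ratio of the embedding constants can be made arbitrarily close to $1$ by taking $m$ large and, in the first case, $b$ close to $1$.

For a numerical instance, take $a=1$, $b^2=1/2$, $m=5$ and $\nu=1/50$. Then $i=100$, $f(y_i)>0.09$, $f(x^*)=0.001$ and $\max_{j\le i}\varepsilon_j^2<1.26$. The left side of (4) exceeds $0.089$, while the right side is below $0.07$.

**Failure of the lower bound.** The iterates depend on $x^*$ and $n$ only through $u$. In the example with $a=b=1/\sqrt2$, the same $u$ is generated by the sparse signal $x_2=e_1/2$ with the nonzero noise $u-\Phi x_2$. For that signal, the error at iteration $2$ is zero and the left side of (5) is positive. Replacing $\delta_i$ by $\Delta_i$ does not help, so this bound must be dropped.

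**Sharpness of the weights.** Consider any bound

$$f(y_i)-f(x^*)\le\frac{\kappa L\|x^*\|^2}{(i+1)^2}+\frac{L}{2A_i}\sum_{j=1}^iw_j\varepsilon_j^2,\tag{9}$$

where $\kappa$ and $w_j\ge0$ do not depend on the instance. Claim 1 has bounded weights, and Theorem 2 has $w_j=(j+2)^2/4$. The first example rules out $w_j=o(j)$. A redundant tight frame rules out $w_j=o(j^2)$, as we now show.

Take $m=5$, $K=2$, a small $\theta>0$, and

$$\Phi=\operatorname{diag}\bigl(1/\sqrt2,\ \theta/16,\ \Psi\bigr),\quad D(s,\omega,\xi)=\bigl(s,\sqrt{1-\theta^2}\,\omega,\theta\omega,\xi\bigr),\quad x^*=e_1,\quad n=e_2/4.$$

Then $D^TD=I$. The elements of $\Sigma_2$ are $2$-sparse, so (1) holds for some $\mu>0$. The last block of every iterate is zero.

Let $i\ge2$ be the first index at which the first frame coefficient is discarded, with $i=\infty$ if there is none. Up to that index, $v_j=(s_j,\omega_j,0)$. For $2\le j<i$, the discarded coefficient is $\theta\omega_j$, so

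$$\theta|\omega_j|\le s_j\le2,\qquad x_j=(s_j,(1-\theta^2)\omega_j,0),\qquad\varepsilon_j=\theta^2|\omega_j|\le2\theta.$$

For these $j$, the second entry of $u-\Phi x_j$ is at least $1/4-1/8$, so $f(y_j)\ge1/81$ by (8). Applying (6) with the comparison vector $(1,4/\theta,0)$, at which $f$ vanishes, gives

$$\frac1{81}\le\frac{4(1+16/\theta^2)}{(j+1)^2}+4j\theta^2 .$$

For small $\theta$ this is false at $j=\lceil\theta^{-3/2}\rceil$. Hence $i\le\lceil\theta^{-3/2}\rceil$.

At index $i$ we have $x_i=(0,\omega_i,0)$ and $\varepsilon_i=s_i\le2$. Thus $\sum_{j\le i}\varepsilon_j^2\le4+4i\theta^2\le5$ for small $\theta$. The first coordinate of $y_i$ is $1/2$, so

$$f(y_i)-f(x^*)\ge\frac18-\frac1{16}=\frac1{16}.$$

Finally, $i\to\infty$ as $\theta\to0$. Indeed, $|\omega_i|\ge s_i/\theta\ge1/(5\theta)$, while for each fixed $j$, (3) bounds $\|v_j\|$ uniformly in $\theta$, because $\|\Phi\|,\|u\|\le1$ and $\|x_l\|\le\|v_l\|$. If $w_j=o(j^2)$, the right side of (9) is at most $2\kappa/(i+1)^2+5\max_{j\le i}w_j/A_i$, which tends to zero. So (9) fails.

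## 5 Conclusion

The online guarantee for NIHT is false as printed, but both of its upper bounds hold with $\Delta_i$ in place of $\delta_i$, and one telescoping inequality proves them. The quadratic order of the weights is optimal over the class of problems considered in [1]. Our example for this uses a redundant frame and an ill-conditioned matrix. We leave open whether linear weights suffice for orthonormal bases.

## Appendix: Proof of Theorem 2

**Proof.** Replacing $(\Phi,u,L,\mu,\rho)$ by $(\Phi/\sqrt L,\,u/\sqrt L,\,1,\,\mu/L,\,\rho/L)$ changes neither the iterates nor the assertions, so assume $L=1$. Put $W=I-2\Phi\Phi^T$, so that $0\preceq W\preceq I$. For a point $x$, write $r=u-\Phi x$ and $x^+=x-\nabla f(x)$. Since $\nabla f(x)=-2\Phi^Tr$,

$$u-\Phi x^+=Wr,\qquad F(x):=f(x)-\tfrac12\|\nabla f(x)\|^2=r^TWr .$$

For a second point $x'$ with residual $r'$, expanding $(r-r')^TW(r-r')\ge0$ gives

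$$F(x)-F(x')\le2r^TW(r-r')=\langle\nabla f(x),\,x^+-x'^+\rangle.\tag{10}$$

*One step.* Fix any $x\in\mathbb R^N$, write $g_j=\nabla f(x_j)$, and define

$$V_j=A_j\bigl(F(x_j)-f(x)\bigr)+\tfrac12\|z_j-x\|^2 .$$

For $j\ge2$, inequality (10), the convexity of $f$, and the update of $z_j$ give, respectively,

$$\begin{aligned}
F(x_j)-F(x_{j-1})&\le\langle g_j,x_j-y_{j-1}\rangle-\|g_j\|^2,\\
F(x_j)-f(x)&\le\langle g_j,x_j-x\rangle-\tfrac12\|g_j\|^2,\\
\tfrac12\|z_j-x\|^2-\tfrac12\|z_{j-1}-x\|^2&=\alpha_j\langle g_j,x-z_{j-1}\rangle+\tfrac12\alpha_j^2\|g_j\|^2 .
\end{aligned}$$

Add these with weights $A_{j-1}$, $\alpha_j$ and $1$. Using (2) and $A_jv_j=A_{j-1}y_{j-1}+\alpha_jz_{j-1}$, and then completing the square, we obtain

$$V_j-V_{j-1}\le A_j\langle g_j,x_j-v_j\rangle-\tfrac12\alpha_j^2\|g_j\|^2\le\frac{\varepsilon_j^2}{2\tau_{j-1}^2}.$$

Summing over $2\le j\le i$ yields

$$A_iF(x_i)\le A_if(x)+V_1+A_i\Delta_i^2.\tag{11}$$

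*The initial term.* Since $x_1=0$, $z_1=-g_1$ and $f(x)=f(0)+\langle g_1,x\rangle+\|\Phi x\|^2$,

$$V_1=\tfrac12\|x\|^2-\tfrac12\langle g_1,x\rangle-\tfrac32\|\Phi x\|^2-\tfrac14\|g_1\|^2 .$$

Taking $x=x^*$ would already give the leading constant $3$. To get $2$, we rescale the comparison point. Put $A=A_i$, $B=A-\frac12$, $C=B^2+\frac12$ and $t=AB/C$, and take $x=tx^*$. Then $Bt-A=-A/(2C)$ and $(A-\frac32)t^2\le(A-1)A^2/B^2\le A$. Hence

$$\begin{aligned}
Af(x)+V_1-Af(x^*)&\le\frac{t^2}{2}\|x^*\|^2-\frac{A}{2C}\langle g_1,x^*\rangle-\frac14\|g_1\|^2\\
&\le\Bigl(\frac{t^2}{2}+\frac{A^2}{4C^2}\Bigr)\|x^*\|^2=\frac{A^2}{2C}\|x^*\|^2 .
\end{aligned}$$

Also, $C-A\alpha_i^2=(i-1)(i-2)(i+3)/16\ge0$ for every integer $i\ge1$. Thus (11) becomes

$$F(x_i)\le f(x^*)+\frac{2\|x^*\|^2}{(i+1)^2}+\Delta_i^2.\tag{12}$$

*The two guarantees.* Let $r_i=u-\Phi x_i$. Since $W^2\preceq W$, we have $f(y_i)=r_i^TW^2r_i\le F(x_i)$, and (12) gives (6).

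Under the further assumptions, $W\succeq cI$, so $c\|r_i\|^2\le F(x_i)$. Both $x_i$ and $x^*$ lie in $\Sigma_K$. Using (1), then (12) with $f(x^*)=\|n\|^2$ and $c\le1$, we find

$$\sqrt{\frac\mu2}\,\|x^*-x_i\|\le\|r_i-n\|\le\sqrt{\frac{F(x_i)}{c}}+\|n\|\le\frac1{\sqrt c}\Bigl(\frac{\sqrt2\,\|x^*\|}{i+1}+2\|n\|+\Delta_i\Bigr).$$

This is (7). ∎
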